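Claude

*Autonomous unpublished manuscript*

Correspondence

# Universal Switching FIR Filtering: The Exact Cost per Tap and the Fourth-Moment Threshold

***Abstract*—We study causal estimation of an arbitrary bounded signal of length $n$ in additive noise whose variance $\sigma^2$ is known but whose law is not. Performance is measured by the adaptive expected regret against finite-impulse-response (FIR) filters of order $d$. The best earlier bound known to us is $O(d^4\log n)$ and requires bounded independent noise. We assume only martingale-difference noise with a bounded conditional $p$th moment. For $p=4$, we construct a filter with adaptive regret $(d+O(1))\sigma^2\log n$, where the $O(1)$ term does not depend on $d$, and we prove that no filter has a smaller coefficient of $d$. The same filter attains the mean-square error of the best switching FIR filters whenever the number of switches is $o(n)$, and this condition is necessary. For $2<p<4$, we prove that the minimax adaptive regret is $\Theta(n^{4/p-1})$. Four moments are therefore exactly what logarithmic regret requires.**

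***Index Terms*—Adaptive regret, FIR MMSE filtering, heavy-tailed noise, minimax lower bound, universal filter.**

## I. Introduction

A universal filter estimates a signal from its noisy past and present without a model for the signal. Moon and Weissman [1] showed that the noise variance is enough to compete with the best fixed FIR filter. Moon [2] extended this to switching FIR filters by bounding the regret on every time interval by $O(\log^2 n)$, which allows $o(n/\log^2 n)$ switches, and asked whether that bound is tight. Garber and Hazan [3] obtained $O(\log n)$. For unit variance, signal amplitude $K$ and noise amplitude $B_N$, their bound is $O(d^4K^4(K+B_N)^4\log n)$, or $O(d^3(K+B_N)^4\log n)$ against filters of norm at most one. All three works assume bounded, independent noise.

In this correspondence, we determine how much regret each additional tap costs and how heavy the noise tails may be. Take unit variance, and let the $p$th moment of the noise be at most $M^p$, with $M\ge2$. For $p=4$, we show that the minimax adaptive regret $R^*_{\rm A}(n)$ satisfies

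$$\max\{d-1,\;c_0M^4\}-o(1)\;\le\;\frac{R^*_{\rm A}(n)}{\log n}\;\le\;d-1+448\max\{M^4,K^2\}+o(1),\tag{1}$$

where $c_0>0$ is an absolute constant. Each tap thus costs $\log n$ with coefficient one, while the amplitude and the tails contribute only additively. For $2<p<4$, we show that

$$R^*_{\rm A}(n)=\Theta(n^{4/p-1}).\tag{2}$$

The lower bounds hold for all causal filters, linear or not, and use i.i.d. noise.

Like [2] and [3], we mix filters started at different times, following [4]–[6]. Heavy tails have been studied in neighboring problems: [7] aggregates predictors under squared loss with only a second moment, and [8] bounds interval regret for online learning with heavy-tailed gradient noise. Filtering differs from prediction because the filter must also decide how far to trust the current sample. The available feedback about that decision contains the *square* of the noise, and this moves the threshold to four moments.

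The main step is to scale the residual of recursive least squares (RLS) so that the unbiased loss of [1] sums exactly, by the ridge regression identity of [9], [10]. The scaling costs one log-determinant, with coefficient one. We then mix these filters without the blocks used in [2] and [3], using only the curvature of the conditional risk. Other borrowed tools are credited where they appear.

Section II fixes the setting. Section III gives the filter and the upper bounds, and Section IV proves the lower bounds.

## II. Notation and Problem Setting

### A. Notations

The clean signal $x^n\in[-K,K]^n$ is deterministic. We observe $Y_t=x_t+N_t$ for $1\le t\le n$ and set $Y_t=0$ for $t\le0$. After dividing by $\sigma$, we may take the noise variance to be one. Amplitudes are then in units of $\sigma$ and regrets in units of $\sigma^2$.

Write $\mathbf Y_t=[Y_t,\dots,Y_{t-d+1}]^\top$ and $\mathbf Z_t=[Y_{t-1},\dots,Y_{t-d+1}]^\top$. Expectation given $Y^{t-1}$ is denoted $E_{t-1}$, and a quantity used at time $t$ is *predictable* if it is a function of $Y^{t-1}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and $[y]_b$ for the projection of $y$ onto $[-b,b]$. Logarithms are natural.

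For $2<p\le4$ and $M\ge1$, the class $\mathcal P(p,M)$ consists of all noise processes with

$$E_{t-1}N_t=0,\qquad E_{t-1}N_t^2=1,\qquad E_{t-1}|N_t|^p\le M^p .$$

Independent zero-mean, unit-variance noise bounded by $B_N$ belongs to $\mathcal P(4,M)$ with $M^4=B_N^2$.

### B. Problem Setting

A filter is a sequence of measurable maps $\hat X_t(Y^t)$, which may depend on $d,K,p,M$ and $n$. For an integer interval $I=[r,s]\subseteq[1,n]$, put $|I|=s-r+1$ and

$$\Lambda^*(I)=\min_{\mathbf u\in\mathbb R^d}E\sum_{t\in I}(x_t-\mathbf u^\top\mathbf Y_t)^2,\qquad R(I)=E\sum_{t\in I}(x_t-\hat X_t)^2-\Lambda^*(I).$$

The estimate $Y_t$ shows that $\Lambda^*(I)\le|I|$.

The adaptive expected regret of [2] is $R_{\rm A}(n)=\max_IR(I)$. The switching regret $R_{\rm S}(m,n)$ is the maximum of $\sum_iR(I_i)$ over partitions of $[1,n]$ into $m$ intervals. Finally,

$$R^*_{\rm A}(n)=\inf_{\text{filters}}\ \sup_{x^n\in[-K,K]^n}\ \sup_{\text{noise in }\mathcal P(p,M)}R_{\rm A}(n).$$

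Throughout, we use the constants

$$H=\begin{cases}\max\{M^4,K^2\},&p=4,\\ \max\{1,K^2\},&p<4,\end{cases}\qquad\Gamma=56H,$$

and the function $D(T)=(d-1)\log\big(1+(1+K^2)T/d\big)$.

## III. Main Results

### A. Two Preliminary Lemmas

*Definition 1:* A point $\mathbf v=(\alpha,\beta)\in\mathcal V=[0,1]\times[-K,K]$ represents the estimate $(1-\alpha)Y_t+\beta$. Its conditional risk and estimated loss are

$$L_t(\mathbf v)=(1-\alpha)^2+(\alpha x_t-\beta)^2,\qquad \ell_t(\mathbf v)=1-2\alpha+(\alpha Y_t-\beta)^2 .$$

For predictable $\mathbf v$, expanding the squares gives the unbiasedness relation of [1]:

$$E_{t-1}\big(x_t-(1-\alpha)Y_t-\beta\big)^2=L_t(\mathbf v)=E_{t-1}\ell_t(\mathbf v).\tag{3}$$

Fix a starting time $r$. Let $A_{r-1}=d\,\mathbf I_{d-1}$ and $A_t=A_{t-1}+\mathbf Z_t\mathbf Z_t^\top$. For $t\ge r$, define

$$\tilde\mu_t=\mathbf Z_t^\top A_{t-1}^{-1}\sum_{i=r}^{t-1}Y_i\mathbf Z_i,\qquad \mu_t=[\tilde\mu_t]_K,$$

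$$\gamma_t=(1+\mathbf Z_t^\top A_{t-1}^{-1}\mathbf Z_t)^{-1/2},\qquad e_t=\gamma_t^2(Y_t-\mu_t)^2 .$$

For $d=1$, this means $\mu_t=0$ and $\gamma_t=1$. Apart from the clipping, $e_t$ is the square of the classical angle-normalized RLS residual. We add a superscript $(r)$ when the starting time matters.

*Lemma 1:* Let $I=[r,s]$ and $T=|I|$. Then

a) $E\sum_{t\in I}\log\gamma_t^{-2}\le D(T)$;

b) there is a deterministic $a\in[0,1]$ such that

$$T(1-2a)+a^2E\sum_{t\in I}e_t\le\Lambda^*(I)+2d .$$

*Proof:* a) Assume $d\ge2$. Since $\gamma_t^{-2}=\det A_t/\det A_{t-1}$, the sum equals $\log\det(A_s/d)$. This is at most $(d-1)\log\big(\operatorname{tr}A_s/(d(d-1))\big)$. Apply Jensen's inequality and $EY_t^2\le1+K^2$.

b) If $T\le2d$, take $a=0$. Otherwise, write an optimal filter for $I$ as $\mathbf u=(1-a,\mathbf w)$. Its error is $(aY_t-\mathbf w^\top\mathbf Z_t)-N_t$, so

$$\Lambda^*(I)=T(1-2a)+Q,\qquad Q=E\sum_{t\in I}(aY_t-\mathbf w^\top\mathbf Z_t)^2\ge a^2T .$$

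Optimality under rescaling of $(a,\mathbf w)$ gives $Q=aT$. Hence $a^2\le a$, that is, $a\in[0,1]$.

The noise samples are uncorrelated, so $\mathbf u$ has risk at least $\|\mathbf u\|^2$ at every $t\ge d$. At least $T/2$ such times lie in $I$, and $\Lambda^*(I)\le T$. Therefore $\|\mathbf w\|^2\le2$.

The ridge regression identity ([10, Theorem 1] for the linear kernel, implicit in [9]) states that, for every data sequence,

$$\sum_{t\in I}\gamma_t^2(Y_t-\tilde\mu_t)^2=\min_{\boldsymbol\theta}\Big\{\sum_{t\in I}(Y_t-\boldsymbol\theta^\top\mathbf Z_t)^2+d\|\boldsymbol\theta\|^2\Big\}.$$

Clipping $\tilde\mu_t$ cannot increase the expectation of the left side, because $\gamma_t$ is predictable and $E_{t-1}(Y_t-\mu)^2=1+(x_t-\mu)^2$ for predictable $\mu$. Taking $\boldsymbol\theta=\mathbf w/a$ gives $a^2E\sum_Ie_t\le Q+2d$. The last inequality is trivial if $a=0$. ∎

It remains to learn the scalar $a$. For $p=4$, we use a sequential shrinkage rule of James–Stein type. Let $S_{r-1}=\Gamma$, $S_t=S_{t-1}+e_t$, and

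$$a_t=\min\Big\{1,\frac{t-r+1}{S_{t-1}}\Big\},\qquad \mathbf v_t^{(r)}=a_t\gamma_t\cdot(1,\mu_t)\in\mathcal V.\tag{4}$$

*Lemma 2:* For $p=4$, $I=[r,s]$ and $T=|I|$,

$$E\sum_{t\in I}L_t(\mathbf v_t^{(r)})\le\Lambda^*(I)+D(T)+2d+4\Gamma\log(1+T).$$

*Proof:* Since $2a_t(1-\gamma_t)\le\log\gamma_t^{-2}$,

$$\ell_t(\mathbf v_t^{(r)})=1-2a_t\gamma_t+a_t^2e_t\le1-2a_t+a_t^2e_t+\log\gamma_t^{-2}.\tag{5}$$

Let $\Psi(k,S)=\min_{a\in[0,1]}(a^2S-2ak)$. Its derivative in $S$ is $\min\{1,k/S\}^2$, which is Lipschitz on $[S_{t-1},\infty)$ with constant $2/S_{t-1}$. For $k=t-r+1$, the minimizer in $\Psi(k,S_{t-1})$ is $a_t$. Hence

$$\begin{aligned}\Psi(k,S_t)&\ge\Psi(k,S_{t-1})+a_t^2e_t-e_t^2/S_{t-1}\\&\ge\Psi(k-1,S_{t-1})-2a_t+a_t^2e_t-e_t^2/S_{t-1}.\end{aligned}$$

Summing and using $\Psi(0,\cdot)=0$, we obtain, for every $a\in[0,1]$,

$$\sum_{t\in I}(a_t^2e_t-2a_t)\le a^2\sum_{t\in I}e_t-2aT+\Gamma+\sum_{t\in I}\frac{e_t^2}{S_{t-1}}.\tag{6}$$

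To bound the last sum, put $b=x_t-\mu_t$, so that $|b|\le2K$. Then

$$E_{t-1}e_t^2\le8\gamma_t^4(M^4+b^4)\le32H\gamma_t^2(1+b^2)\le\Gamma E_{t-1}e_t .$$

Using $S_{t-1}\ge\Gamma$ and $\log(1+y)\ge y-y^2/2$ for $y\ge0$, we get

$$E_{t-1}\log\frac{S_t}{S_{t-1}}\ge\frac{E_{t-1}e_t}{2S_{t-1}}\ge\frac{E_{t-1}e_t^2}{2\Gamma S_{t-1}}.$$

The last sum in (6) therefore has mean at most $2\Gamma E\log(S_s/\Gamma)\le2\Gamma\log(1+T)$, since $Ee_t\le1+4K^2\le\Gamma$. The claim follows from (3), (5), (6), Lemma 1 and $1\le2\log(1+T)$. ∎

### B. Algorithm and Complexity

We replace the exponential in the usual weight update by

$$\varphi_q(z)=1+z+|z|^q,\qquad1<q\le2,$$

a function of the kind introduced by Catoni [11] and extended to $q<2$ in [12]. It satisfies

$$\varphi_q(z)\ge\tfrac34,\qquad\log\varphi_q(z)\ge z-|z|^q.\tag{7}$$

The first inequality follows from $|z|^q\ge\min\{z^2,|z|\}$. For the second, note that $\varphi_q(z)\varphi_q(-z)=(1+|z|^q)^2-z^2\ge1$, and apply $\log y\le y-1$ to $y=\varphi_q(-z)$.

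The filter $\hat{\mathbf X}^*$ is defined as follows.

1) At each time $j$, start a new expert. For $p=4$, it proposes $\mathbf v_t^{(j)}$ from (4). For $p<4$, it proposes $\mathbf v_t^{(j)}=(1,\mu_t^{(j)})$. Set $P_1^{(1)}=1$.

2) At time $t$, form $\bar{\mathbf v}_t=\sum_{j\le t}P_t^{(j)}\mathbf v_t^{(j)}$. For $p=4$, output the estimate represented by $\bar{\mathbf v}_t$. For $p<4$, write $\bar{\mathbf v}_t=(1,\bar\mu_t)$ and output $(1-\bar a_t)Y_t+\bar a_t\bar\mu_t$, with $\bar a_t$ from step 4.

3) Compute
$$z_t^{(j)}=\frac1\Gamma\Big[\ell_t(\bar{\mathbf v}_t)-\ell_t\Big(\frac{\bar{\mathbf v}_t+\mathbf v_t^{(j)}}2\Big)\Big],\qquad\hat P_t^{(j)}=\frac{P_t^{(j)}\varphi_2(z_t^{(j)})}{\sum_{i\le t}P_t^{(i)}\varphi_2(z_t^{(i)})},$$
and set
$$P_{t+1}^{(j)}=\frac{t-j+1}{t-j+2}\,\hat P_t^{(j)}\quad(j\le t),\qquad P_{t+1}^{(t+1)}=\sum_{j\le t}\frac{\hat P_t^{(j)}}{t-j+2}.$$

4) This step is used only for $p<4$. Put
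$$q=\frac p2,\qquad\rho=\frac4p-1,\qquad G=1+(M+2K)^2,\qquad g_t(a)=a(Y_t-\bar\mu_t)^2-1 .$$
Each dyadic interval $J=[l2^k+1,(l+1)2^k]\subseteq[1,n]$ carries a rate $\eta_J=1/(6G^2|J|^\rho)$, a gain $c^J$ initialized at $0$, and a weight $W^J$ initialized at $|J|^2/(2n^2)$. Use
$$\bar a_t=\frac{\sum_{J\ni t}\eta_JW_t^Jc_t^J}{\sum_{J\ni t}\eta_JW_t^J}.\tag{8}$$
Then update only the intervals containing $t$. If $t$ is the $i$th point of $J$, let $c_{t+1}^J$ be the projection of $c_t^J-\frac2i[g_t(c_t^J)]_{Gi^{1/q}}$ onto $[0,1]$. With $y=\bar a_t-c_t^J$, let
$$W_{t+1}^J=W_t^J\big[\varphi_q\big(\eta_Jy\,g_t(\bar a_t)\big)-(\eta_JG|y|)^q\big].\tag{9}$$

The age-dependent restarts in step 3 follow the transition-diagram method of [4], [5]. Comparison with midpoints is a familiar device in aggregation [13]. Step 4 combines the dyadic cover of [14], the rate-weighted average of [15], and a clipped version of the gradient method of [16].

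Each RLS update takes $O(d^2)$ operations, so the total cost is $O(d^2n^2)$. This is the same order in $n$ as in [2]. For $p=4$, the filter does not need to know $n$.

### C. Main Theorem

*Theorem 1:* For all $n$, all $x^n\in[-K,K]^n$ and every noise process in $\mathcal P(p,M)$, the filter $\hat{\mathbf X}^*$ satisfies the following.

a) If $p=4$, then $R_{\rm A}(n)\le F(n)$, and $R_{\rm S}(m,n)\le mF(n/m)$ for all $m\le n$, where
$$F(T)=(d-1)\log\Big(1+\frac{(1+K^2)T}{d}\Big)+2d+448\max\{M^4,K^2\}\log(1+T).$$

b) If $2<p<4$, then
$$R_{\rm A}(n)\le\frac{600\,G^2}{\rho^2}\,n^{4/p-1}+(1+4K^2)D(n)+2d+4\Gamma\log n .$$

*Remark:* In the bounded-noise model of [2] and [3], the coefficient of $\log n$ in part a) is at most $d-1+448\max\{B_N^2,K^2\}$. For fixed $K$ and $M$, part a) also gives $R_{\rm S}(m,n)=o(n)$ whenever $md=o(n)$, without knowledge of $m$.

The proof rests on two more lemmas, one for step 3 and one for step 4.

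*Lemma 3:* For $I=[r,s]$, let $C(I)=E\sum_{t\in I}[L_t(\bar{\mathbf v}_t)-L_t(\mathbf v_t^{(r)})]$. Then

a) $C(I)\le4\Gamma\log n$;

b) $\sum_iC(I_i)\le4\Gamma\sum_i\log(1+|I_i|)$ for every partition of $[1,n]$ into intervals $I_i$.

*Proof:* Fix $t$ and drop it from the notation. For a given $j$, write $\bar{\mathbf v}-\mathbf v^{(j)}=(\delta_1,\delta')$, and put $\delta_2=\delta_1x-\delta'$ and $\Delta_j^2=\delta_1^2+\delta_2^2$. Since $L$ is quadratic, (3) gives

$$\Gamma E_{t-1}z^{(j)}=\tfrac12\big[L(\bar{\mathbf v})-L(\mathbf v^{(j)})\big]+\tfrac14\Delta_j^2,\tag{10}$$

$$\sum_jP^{(j)}\big[L(\bar{\mathbf v})-L(\mathbf v^{(j)})\big]=-\sum_jP^{(j)}\Delta_j^2.\tag{11}$$

Next, let $(\alpha,\beta)=(3\bar{\mathbf v}+\mathbf v^{(j)})/4\in\mathcal V$ and $b=\alpha x-\beta$, so that $|b|\le2K$. Factoring a difference of squares yields

$$\Gamma z^{(j)}=\delta_1(\alpha N^2-1+bN)+\delta_2(\alpha N+b).$$

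The coefficient of $\delta_2$ has conditional $L^2$ norm at most $\sqrt{5H}$. For $p<4$, we have $\delta_1=0$. For $p=4$, we have $E_{t-1}(\alpha N^2-1)^2\le\alpha^2M^4-2\alpha+1\le H$, so the coefficient of $\delta_1$ has norm at most $3\sqrt H$. In both cases,

$$E_{t-1}(z^{(j)})^2\le\frac{14H\Delta_j^2}{\Gamma^2}=\frac{\Delta_j^2}{4\Gamma}.\tag{12}$$

By (10)–(12), the normalizer $\sum_jP^{(j)}\varphi_2(z^{(j)})$ has conditional mean at most one. Jensen's inequality, (7), (10) and (12) then give

$$E_{t-1}\log\frac{\hat P^{(j)}}{P^{(j)}}\ge E_{t-1}\big[z^{(j)}-(z^{(j)})^2\big]\ge\frac{L(\bar{\mathbf v})-L(\mathbf v^{(j)})}{2\Gamma}.$$

Take $j=r$ and sum over $I$. Because $\prod_{t=r}^{s-1}\hat P_t^{(r)}/P_{t+1}^{(r)}=|I|$, we obtain

$$C(I)\le2\Gamma\,E\log\frac{|I|\,\hat P_s^{(r)}}{P_r^{(r)}}.$$

Part a) follows from $P_r^{(r)}\ge1/r$ and $\hat P_s^{(r)}\le1$. For part b), use $\hat P_s^{(r)}\le(|I|+1)P_{s+1}^{(s+1)}$ instead. The terms $\log P_r^{(r)}$ then telescope, with $P_1^{(1)}=1$ and $P_{n+1}^{(n+1)}\le1$. ∎

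For $p<4$, put $h_t=1+(x_t-\bar\mu_t)^2$ and $f_t(a)=1-2a+a^2h_t$. By (3), the conditional risk of $\hat{\mathbf X}^*$ at time $t$ is $f_t(\bar a_t)$.

*Lemma 4:* For $p<4$, every interval $I$ and every fixed $a\in[0,1]$,

$$E\sum_{t\in I}[f_t(\bar a_t)-f_t(a)]\le600\,G^2n^\rho/\rho^2 .$$

*Proof:* For predictable $a',a''\in[0,1]$, Minkowski's inequality and $h_t\ge1$ give $E_{t-1}|g_t(a')|^q\le G^q$ and

$$f_t(a')-f_t(a'')\le2(a'-a'')E_{t-1}g_t(a')-(a'-a'')^2.\tag{13}$$

Fix a dyadic interval $J$ of length $T$. We first compare $c^J$ with $a$. At the $i$th point $t$ of $J$, let $\tilde g$ be the clipped gradient and let $Q_i=(c_t^J-a)^2$. The moment bound implies

$$\big(E_{t-1}[g_t(c_t^J)-\tilde g]\big)^2\le G^2i^{\rho-1},\qquad E_{t-1}\tilde g^2\le G^2i^\rho .$$

Projection does not increase the distance to $a$, so

$$2\tilde g\,(c_t^J-a)\le\tfrac i2(Q_i-Q_{i+1})+\tfrac2i\tilde g^2 .$$

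Substitute this in (13), and bound the contribution of the clipping bias by $2G^2i^{\rho-1}+Q_i/2$. The result is

$$E[f_t(c_t^J)-f_t(a)]\le\tfrac{i-1}2EQ_i-\tfrac i2EQ_{i+1}+4G^2i^{\rho-1}.$$

Summing over $i$ gives

$$E\sum_{t\in J}[f_t(c_t^J)-f_t(a)]\le4G^2T^\rho/\rho.\tag{14}$$

We next compare $\bar a$ with $c^J$. Put $\bar g=E_{t-1}g_t(\bar a_t)$, $y=\bar a_t-c_t^J$ and $\chi=(\eta_JG|y|)^q\le1/6$. The multiplier in (9) exceeds $1/2$ by (7), and its conditional mean is at most $1+\eta_Jy\bar g$. By (8), these linear terms cancel when the weights are added. The sum of all weights is thus a positive supermartingale. Its initial value is at most $\sum_{2^k\le n}2^k/(2n)\le1$, so $E\log W_t^J\le0$ at all times.

Subtracting $\chi$ in (9) lowers the logarithm of the multiplier by at most $2\chi$. Hence (7) gives $E_{t-1}\log(W_{t+1}^J/W_t^J)\ge\eta_Jy\bar g-3\chi$, and (13) gives

$$f_t(\bar a_t)-f_t(c_t^J)\le\frac2{\eta_J}E_{t-1}\log\frac{W_{t+1}^J}{W_t^J}+\frac{6\chi}{\eta_J}-y^2 .$$

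With $\varepsilon=6GT^{(\rho-1)/2}$, we have $6\chi/\eta_J=\varepsilon^{2-q}|y|^q\le\varepsilon^2+y^2$. Therefore

$$E\sum_{t\in J}[f_t(\bar a_t)-f_t(c_t^J)]\le G^2T^\rho\Big(12\log\frac{2n^2}{T^2}+36\Big).\tag{15}$$

Since $\log(n/T)\le(n/T)^{\rho/2}/\rho$, the bounds (14) and (15) add up to at most $73G^2\rho^{-1}n^\rho(T/n)^{\rho/2}$. The maximal dyadic subintervals of $I$ partition $I$, with at most two of each length. Summing the geometric series and using $1-2^{-\rho/2}\ge\rho/4$ gives at most $584\,G^2n^\rho/\rho^2$. ∎

*Proof of Theorem 1:* a) By (3), $R(I)$ is the sum of $C(I)$ and the regret of the expert started at $r$. Lemmas 2 and 3(a) give $R(I)\le F(n)$, since $8\Gamma=448H$. For a partition, Lemmas 2 and 3(b) give $\sum_iR(I_i)\le\sum_iF(|I_i|)$. This is at most $mF(n/m)$ because $F$ is concave.

b) Fix $I=[r,s]$ and consider the expert started at $r$. As in the analysis of clipped ridge regression in [10], the inequality $1-\gamma_t^2\le\log\gamma_t^{-2}$ gives

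$$1+(x_t-\mu_t)^2\le E_{t-1}e_t+(1+4K^2)\log\gamma_t^{-2}.$$

The left side equals $1+L_t(\mathbf v_t^{(r)})$, and $h_t=1+L_t(\bar{\mathbf v}_t)$. Lemmas 1(a) and 3(a) therefore yield

$$E\sum_{t\in I}h_t\le E\sum_{t\in I}e_t+(1+4K^2)D(n)+4\Gamma\log n .$$

For the gain $a$ of Lemma 1(b), it follows that

$$E\sum_{t\in I}f_t(a)\le\Lambda^*(I)+2d+(1+4K^2)D(n)+4\Gamma\log n .$$

Adding Lemma 4 completes the proof. ∎

## IV. Lower Bounds

A nonlinear filter can outperform every FIR filter on a given signal. We therefore use signals for which the optimal estimator is linear or nearly so. In this section, $d\ge1$, $K>0$, $M\ge2$ and $2<p\le4$ are fixed, and $n\to\infty$.

*Theorem 2:* The following bounds hold even if the noise is required to be i.i.d.

a) $R^*_{\rm A}(n)\ge(d-1-o(1))\log n$.

b) For an absolute constant $c_0>0$,
$$R^*_{\rm A}(n)\ge(c_0-o(1))M^4\cdot\begin{cases}\log n,&p=4,\\ n^{4/p-1},&p<4.\end{cases}$$

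c) If $K\ge2$, then $R^*_{\rm A}(n)\ge\dfrac{K^2-1-o(1)}{2\log(4K^4)}\log n$.

d) For each $K>0$, there is a fixed bounded noise law with mean zero and variance one under which every filter, even one that knows the law, has $\sup_{x^n}R_{\rm A}(n)=\Omega(\log n)$. Under this law, $\sup_{x^n}R_{\rm S}(m,n)=o(n)$ is possible only if $m=o(n)$.

*Remark:* Parts a) and b), with Theorem 1, prove (1) and (2). Part c) shows that the term $K^2$ in (1) is needed up to a factor of order $\log K$. Part d) shows that the order $\log n$ and the switching condition in Theorem 1(a) are optimal already in the model of [2].

The next lemma lets us use weak Gaussian signals in place of bounded ones.

*Lemma 5:* For each $n$, let $\vartheta$ be a random parameter. Given $\vartheta$, let the noise be i.i.d. and in $\mathcal P(p,M)$, and let $X^n$ be an independent centered Gaussian signal. Suppose its variances are at most a deterministic $\nu_n=o(1/\log n)$. Then, for any bounded choice of $\mathbf u(\vartheta)$,

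$$R^*_{\rm A}(n)\ge\inf_{\text{filters}}E\sum_{t=1}^n\Big[(X_t-\hat X_t)^2-(X_t-\mathbf u(\vartheta)^\top\mathbf Y_t)^2\Big]-o(1).$$

*Proof:* Clipping a filter to $[-K,K]$ does not increase its worst-case regret $R$, so assume it is clipped. The zero signal shows that $R\ge0$. Let $\mathcal E=\{\max_t|X_t|\le K\}$. Conditioning on $(\vartheta,X^n)$ shows that $\mathcal E$ contributes at most $R$ to the expectation. By the Cauchy–Schwarz inequality, its complement contributes at most $O(n)\Pr(\mathcal E^c)^{1/2}$. This is $o(1)$, because $\Pr(\mathcal E^c)\le2n\exp(-K^2/(2\nu_n))$. ∎

*Proof of Theorem 2:* a) We may assume $k=d-1\ge1$. Put $\varepsilon=(\log n)^{-2}$ and $\omega=1+\varepsilon$. Let $\boldsymbol\theta\in\mathbb R^k$ have i.i.d. coordinates with density $(k/\varepsilon)\cos^2(\pi k\theta/(2\varepsilon))$ on $[-\varepsilon/k,\varepsilon/k]$. Consider the autoregression

$$Y_t=\boldsymbol\theta^\top\mathbf Z_t+\omega U_t,$$

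where the $U_t$ are i.i.d. standard Gaussian and independent of $\boldsymbol\theta$.

In matrix form, $AY^n=\omega U^n$, where $A-\mathbf I$ has operator norm at most $\varepsilon$. Given $\boldsymbol\theta$, the covariance of $Y^n$ therefore has its eigenvalues in $[1,\omega^2/(1-\varepsilon)^2]$. We can thus realize $Y^n$ as $X^n+N^n$, where $N^n$ is standard white Gaussian noise and $X^n$ is an independent Gaussian signal with variances $O(\varepsilon)$. This noise is in $\mathcal P(p,M)$, since $\|N_t\|_p\le3^{1/4}$.

The sample $N_t$ is independent of $U^{t-1}$, and $E[N_tU_t\mid\boldsymbol\theta]=1/\omega$. Hence

$$E[X_t\mid\boldsymbol\theta,Y^t]=Y_t-\omega^{-2}(Y_t-\boldsymbol\theta^\top\mathbf Z_t).$$

This is an FIR filter of order $d$, which we take as $\mathbf u(\boldsymbol\theta)$. By orthogonality, the $t$th term in Lemma 5 is at least $\omega^{-4}E\zeta_t^2$, where $\zeta_t=(E[\boldsymbol\theta\mid Y^t]-\boldsymbol\theta)^\top\mathbf Z_t$.

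We bound this by the argument behind the van Trees inequality [17]. The gradient in $\boldsymbol\theta$ of the joint log-density of $(\boldsymbol\theta,Y^t)$ is

$$\mathbf s_t=\mathbf s_0+\omega^{-1}\sum_{i\le t}U_i\mathbf Z_i,$$

where $\mathbf s_0$ is the score of the prior. The summands are orthogonal, so

$$E\|\mathbf s_t\|^2\le\pi^2k^3\varepsilon^{-2}+kt(1-\varepsilon)^{-2}.\tag{16}$$

The prior density vanishes on the boundary of its support. For $t>k$, integration by parts in $\boldsymbol\theta$ gives $E[\zeta_t\,\mathbf Z_t^\top\mathbf s_t]=E\|\mathbf Z_t\|^2\ge k$. Therefore

$$E\zeta_t^2\ge k^2/E(\mathbf Z_t^\top\mathbf s_t)^2.\tag{17}$$

Put $t'=t-k-1$ and $\mathbf U=[U_{t-1},\dots,U_{t-k}]^\top$, and decompose

$$\mathbf Z_t^\top\mathbf s_t=\mathbf U^\top\mathbf s_{t'}+(\mathbf Z_t-\mathbf U)^\top\mathbf s_{t'}+\mathbf Z_t^\top(\mathbf s_t-\mathbf s_{t'}).$$

By independence, the first term has $L^2$ norm $(E\|\mathbf s_{t'}\|^2)^{1/2}$. The third has norm $O(1)$, since $k$ is fixed.

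For the second term, condition on $\boldsymbol\theta$. The coordinates of $\mathbf Z_t-\mathbf U$ are centered Gaussians with standard deviation $O(\varepsilon)$. Those of $\mathbf s_{t'}$ are polynomials of degree at most two in Gaussian variables, and the $L^4$ norm of such a polynomial is at most three times its $L^2$ norm [18, Ch. 5]. By Hölder's inequality, the second term has norm $O(\varepsilon)(E\|\mathbf s_{t'}\|^2)^{1/2}$.

For $t\ge\varepsilon^{-3}$, (16) and (17) now give $E\zeta_t^2\ge(1-O(\varepsilon))k/t$. Summing over $\varepsilon^{-3}\le t\le n$ and applying Lemma 5 proves a).

b) We hide part of the noise variance in rare spikes. Let $\delta_0=n^{-2/3}$ if $p=4$, and $\delta_0=1/n$ if $p<4$. Draw $\delta$ from the density $(2/\delta_0)\sin^2(\pi\delta/\delta_0)$ on $[\delta_0,2\delta_0]$, and put

$$b=\tfrac M3(2\delta_0)^{-1/p},\qquad\nu=b^2\delta=O(\delta_0^{1-2/p}).$$

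Given $\delta$, take independent i.i.d. sequences $X_t\sim\mathcal N(0,\nu)$, $V_t\sim\mathcal N(0,1-\nu)$ and $\xi_t\in\{0,\pm1\}$, where each of $\pm1$ has probability $\delta/2$. The noise $N_t=V_t+b\xi_t$ has variance one, and $\|N_t\|_p\le3^{1/4}+M/3\le M$.

The variables $U_t=X_t+V_t$ are i.i.d. standard Gaussian and independent of $(\delta,\xi^n)$. Given $(\delta,\xi^n,U^n)$, the sample $X_t$ has mean $\nu U_t$ and variance $\nu(1-\nu)$. Any estimate $\hat X_t$ is a function of $(U^t,\xi^t)$, so

$$E(X_t-\hat X_t)^2\ge E[\nu(1-\nu)]+b^4E\operatorname{Var}(\delta\mid\xi^t).$$

On the other hand, the one-tap filter $\nu Y_t/(1+\nu)$ has conditional risk $\nu/(1+\nu)\le\nu(1-\nu)+\nu^3$.

For a regular model and a smooth prior vanishing at its endpoints, the van Trees inequality [17] bounds the Bayes squared error below by $1/(\mathcal J+\mathcal J_0)$. Here $\mathcal J$ is the average Fisher information of the data and $\mathcal J_0$ is that of the prior. In our case, $\mathcal J=E[t/(\delta(1-\delta))]\le2t/\delta_0$ and $\mathcal J_0=4\pi^2/\delta_0^2$. Summing over $t$ and applying Lemma 5 gives

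$$R^*_{\rm A}(n)\ge\frac{M^4}{324}(2\delta_0)^{1-4/p}\log\Big(1+\frac{n\delta_0}{21}\Big)-O(n\delta_0^{3-6/p})-o(1).$$

For $p=4$, this is $(M^4/972)\log n-O(1)$. For $p<4$, the first term is at least an absolute constant times $M^4n^{4/p-1}$, and the second is $O(n^{6/p-2})=o(n^{4/p-1})$.

c) Put $\delta=1/(4K^4)\le1/64$, and let $\xi$ be integer valued with $\Pr(\xi=j)\propto\delta^{|j|}$. Then $E\xi^4\le2\sum_{j\ge1}j^4\delta^j\le4\delta$, so $\|K\xi\|_4\le1$. Let $N=K\xi\pm\sqrt{1-K^2E\xi^2}$, with an independent fair sign. This noise has variance one and $\|N\|_4\le2$. Its law is at least $\delta$ times the law of $K+N$.

Take $\lfloor n/T\rfloor$ disjoint blocks of length $T=\lfloor\log n/(2\log(1/\delta))\rfloor$, and consider a filter with worst-case adaptive regret $R$. Suppose the signal equals $K$ on a block $I$ and zero elsewhere. The risk on $I$ is at most $T+R$, so the triangle inequality gives

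$$E\sum_{t\in I}\hat X_t^2\ge\big(K\sqrt T-\sqrt{T+R}\big)_+^2 .$$

The law of $Y^n$ under the zero signal is at least $\delta^T\ge n^{-1/2}$ times its law under this signal. Under the zero signal, the regret on $[1,n]$ is $E\sum_t\hat X_t^2$. Adding the contributions of the blocks, we find

$$R\ge\lfloor n/T\rfloor\,n^{-1/2}\big(K\sqrt T-\sqrt{T+R}\big)_+^2 .$$

If $R\le K^2T$, the last factor must tend to zero. Hence $R\ge(K^2-1-o(1))T$.

d) Choose an integer $j>K^{-2}$, and put $\delta=1/(jK^2)$ and $\lambda=1/(j+1)$. Let the $X_t$ be i.i.d., equal to each of $\pm K$ with probability $\delta/2$ and to zero otherwise. Let $N_t$ be the sum of $j$ further independent copies. This noise is bounded and has variance one.

By symmetry, $E[X_t\mid Y^n]=\lambda Y_t$. Averaging over the signal, a filter with worst-case adaptive regret $R$ satisfies $R\ge E\sum_t(\hat X_t-\lambda Y_t)^2$.

The signal vanishes on a given block $I$ of length $T$ with probability $(1-\delta)^T$. For any such signal, $\Lambda^*(I)=0$, so $E\sum_I\hat X_t^2\le R$, whereas $E\sum_IY_t^2=T$. Consequently,

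$$R\ge\lfloor n/T\rfloor(1-\delta)^T\big(\lambda\sqrt T-\sqrt R\big)_+^2 .$$

Taking $T=\lfloor\log n/(-2\log(1-\delta))\rfloor$ gives $R\ge(\lambda^2-o(1))T$, as in part c).

Finally, split $[1,n]$ into $m$ intervals of length at most $\lceil n/m\rceil$. Use the zero filter on the intervals where the signal vanishes, and $\lambda Y_t$ on the others. On average, this switching filter beats $\lambda Y_t$ by at least $\lambda^2n(1-\delta)^{\lceil n/m\rceil}$. No filter beats the Bayes estimate $\lambda Y_t$ on average, so

$$\sup_{x^n}R_{\rm S}(m,n)\ge\lambda^2n(1-\delta)^{\lceil n/m\rceil}.$$

The right side is $o(n)$ only if $m=o(n)$. ∎

## V. Concluding Remarks

Under a fourth-moment bound, the minimax adaptive regret of universal FIR filtering is $(d+O(1))\sigma^2\log n$, and one filter follows every sublinear number of switches. With $2<p<4$ moments, the minimax regret has order $n^{4/p-1}$.

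Three questions are not settled here. The part of the constant in (1) that does not depend on $d$ is not determined exactly. The lower bound $d-1$ uses Gaussian noise, so we do not claim that this coefficient is optimal for noise of a fixed bounded amplitude. Finally, our filter is given $K$, $p$ and $M$, and we do not know whether the same bounds can be attained without them.
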